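\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newlist{condL}{enumerate}{1}
\setlist[condL]{label=\textup{(L\arabic*)},ref=\textup{(L\arabic*)},leftmargin=*,itemsep=1pt,topsep=2pt}
\newlist{romanlist}{enumerate}{1}
\setlist[romanlist]{label=\textup{(\roman*)},ref=\textup{(\roman*)},leftmargin=*,itemsep=1pt,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Jbar}{\overline{J}}
\newcommand{\taboo}{\widetilde{P}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

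\title{A Direct Proof of the Local Rule for\\ Long-Run Average Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Kordabad, Majumdar, Sathiyanarayana and Soudjani on the long-run average cost of a countable Markov chain.
The theorem concerns a rule made of seven one-step conditions.
A bound certified by the rule is correct on every countable chain.
Conversely, every correct bound can be certified if the chain is irreducible and positive recurrent and the cost is integrable under the stationary distribution.
The original proof passes through a Doob transform, both directions of a martingale rule for almost-sure reachability, and renewal theory.
We use none of these.
Soundness follows from two inductions on pointwise inequalities and a telescoping sum.
For completeness, we add to the classical bias the mean and one convex moment of a single random variable, a total accumulated up to the return to a reference state.
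Besides the Markov property, the only fact about Markov chains that we need is the cycle formula for the stationary distribution.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{T}{he} performance of a stochastic system that operates indefinitely is often measured by its expected cost per step in the long run.
For a finite Markov chain with kernel $P$ and cost $c$, a lower bound $\rho$ on this quantity is proved by exhibiting a \emph{bias} $h$ with $\rho+h\le c+Ph$~\cite[Ch.~8]{Puterman94}.
When the chain has infinitely many states, one must also control the expected value of $h$ after $N$ steps~\cite{Derman66,ABFGM93}.
Without such control, false bounds can be derived~\cite[Ex.~4]{KMSS26}.

Kordabad, Majumdar, Sathiyanarayana and Soudjani~\cite{KMSS26} showed that one-step conditions can supply this control.
Their \emph{local rule} accompanies the bias by a Lyapunov function $w$, a supermartingale $V$ and an integer-valued variant $U$.
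Their main theorem~\cite[Thm.~5]{KMSS26} has two parts.
The rule is \emph{sound}: on any countable chain it certifies only correct bounds.
It is also \emph{complete} if the chain is irreducible and positive recurrent and the cost is integrable under the stationary distribution: in that case it certifies all correct bounds.

The proof in~\cite{KMSS26}, which is the only one we know of, is a sequence of reductions.
It kills the chain at a reference state, takes the Doob transform of the killed chain by $w$, and applies the reachability rule of~\cite{MS25} to the result.
One direction of that rule uses the supermartingale convergence theorem.
The other uses an enumeration of the states, a diagonal sequence of escape probabilities, and shortest paths.
A separate argument, based on Wald's identity and the renewal theorem, identifies the average cost.
We prove the same theorem, for the same certificates and under the same hypotheses, without any of these steps.

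\smallskip
\emph{Our approach.}
For soundness, we put the variant in an exponent.
For a small $\lambda>0$, one step of the killed chain shrinks the function $(1-\lambda^U)w$ by a fixed factor wherever $V\le r$.
At all other states, $w$ is at most $wV/r$.
One induction combines these two facts, and a second one shows that the expected bias grows sublinearly.

For completeness, we write the Lyapunov function as the mean $w(x)=\E_x[C]$ of a total $C$ that is accumulated until the chain returns to the reference state.
The main idea is to choose
\begin{equation*}
  V(x)=\frac{\E_x[\phi(C)]}{\E_x[C]}
\end{equation*}
with $\phi$ increasing, convex and superlinear.
The remaining total can only decrease along a trajectory, and this gives the supermartingale condition.
Convexity and superlinearity make $w$ bounded wherever $V$ is bounded.
Since $w$ loses at least one unit per step in expectation, the progress condition of the rule then holds with a constant variant.
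Finally, soundness applied to this certificate identifies the average cost, so no ergodic or renewal theorem is needed.

\emph{Related work.}
The rule, the theorem and the choice of $w$ are due to~\cite{KMSS26}.
We also keep from that paper the passage from the decay of $w$ along the killed chain to the sublinear growth of the bias.
Decay conditions of this kind go back to~\cite{Hordijk74}, and the final telescoping sum is classical~\cite{Derman66,ABFGM93}.
The bias is that of~\cite{DermanVeinott67}, and we derive its Poisson equation as in~\cite[Thm.~1]{GlynnInfanger22}.

Separating the states at a level of the supermartingale is the idea behind the soundness of the termination rules in~\cite{McIverMKK18,MS25}.
It is used in~\cite{HFC18} to obtain tail bounds.
Our Lemma~\ref{lem:decay} turns this idea into a pointwise inequality.

Our function $\phi$ comes from the standard proof of the de la Vall\'ee Poussin criterion~\cite[Ch.~II]{Meyer66}.
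The link between drift conditions and moments of return times is well known~\cite{DFMS04}, and so is the link between Lyapunov functions and uniform integrability in ergodic control~\cite[Ch.~3]{ABG12}.
The supermartingales of~\cite{MSZ78,MS25,KMSS26} are, like ours, built from a series whose terms are chosen to be small.
Their terms are probabilities of leaving finite sets of states, whereas ours are tail expectations of $C$.
Our contribution is the use of these tools to bypass the reduction to reachability.

\emph{Outline.}
Section~\ref{sec:setting} fixes the notation and recalls the rule.
Section~\ref{sec:decay} proves the decay estimate, and Section~\ref{sec:canonical} constructs the certificate.
Section~\ref{sec:local} deduces the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Setting and Problem Statement}
\label{sec:setting}

\subsection{Markov Chains and Average Costs}

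Let $\N=\{0,1,\dots\}$ and $s^+=\max\{s,0\}$.
Throughout, $(X_t)_{t\in\N}$ is a time-homogeneous Markov chain on a countable set $S$ with transition probabilities $p(y\mid x)$, and $c:S\to\R$ is an arbitrary cost.
The symbol $\E_x$ denotes expectation given $X_0=x$.
We put $(Pf)(x)=\sum_y p(y\mid x)f(y)$, so that $(P^nf)(x)=\E_x[f(X_n)]$.
Inequalities between functions are pointwise, and $0\cdot\infty=0$.

\begin{definition}[Average costs]
\label{def:avg}
If the expectations $A_N(x)=\E_x\bigl[\sum_{t<N}c(X_t)\bigr]$ exist in $[-\infty,\infty]$ for all $N\ge1$, we set
\begin{equation*}
  J(x)=\liminf_{N\to\infty}\frac{A_N(x)}{N},\qquad
  \Jbar(x)=\limsup_{N\to\infty}\frac{A_N(x)}{N}.
\end{equation*}
\end{definition}

\subsection{Positive Recurrent Chains}

The following hypothesis plays no role in soundness.

\begin{assumption}
\label{ass:model}
The chain is irreducible and positive recurrent, and its stationary distribution $\pi$ satisfies $\pi(|c|)<\infty$, where $\pi(f)=\sum_x\pi(x)f(x)$.
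We write $\rho^*$ for $\pi(c)$.
\end{assumption}

For $z\in S$, let $\tau_z=\inf\{t\ge1\mid X_t=z\}$.
Under Assumption~\ref{ass:model}, the \emph{cycle formula}~\cite[Sec.~1.7]{Norris97}
\begin{equation}
\label{eq:cycle}
  \E_z\Bigl[\sum_{t<\tau_z}f(X_t)\Bigr]=\frac{\pi(f)}{\pi(z)}
\end{equation}
holds for every $z\in S$ and every $f:S\to\R$ with $\pi(|f|)<\infty$.
Here $\pi(z)>0$, and sums over time start at $t=0$.
This textbook identity is also taken as known in~\cite{KMSS26}.

\subsection{Local Certificates}

Given a reference state $z$, the \emph{taboo kernel}
\begin{equation*}
  (\taboo f)(x)=\sum_{y\ne z}p(y\mid x)f(y)
\end{equation*}
describes the chain that is killed when it steps into $z$.
Both $P$ and $\taboo$ preserve inequalities between nonnegative functions.

\begin{definition}[Local certificate~{\cite[Def.~9]{KMSS26}}]
\label{def:local}
Take a state $z$ and a set $\Inv$ with $z\in\Inv\subseteq S$, and functions
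\begin{align*}
  h&:S\to\R, & w&:S\to(0,\infty),\\
  V&:\Inv\to(0,\infty), & U&:\Inv\to\N,\\
  \nu&:[0,\infty)\to\N, & \varepsilon&:[0,\infty)\to(0,1],
\end{align*}
with $\nu$ nondecreasing and $\varepsilon$ nonincreasing.
They form a \emph{local lower-bound certificate} for $\rho\in\R$ if, on all of $S$,
\begin{condL}
\item \label{l1} $\rho+h\le c+Ph$,
\item \label{l2} $\taboo w\le w$,
\item \label{l3} $|h|\le w$,
\end{condL}
and, at each $x\in\Inv$,
\begin{condL}[start=4]
\item \label{l4} every $y\ne z$ with $p(y\mid x)>0$ belongs to $\Inv$,
\item \label{l5} $\bigl(\taboo(wV)\bigr)(x)\le w(x)V(x)$,
\item \label{l6} $1\le U(x)\le\nu(V(x))$,
\item \label{l7} $\displaystyle\sum_{\substack{y\ne z\\ U(y)\ge U(x)}}p(y\mid x)w(y)\le\bigl(1-\varepsilon(V(x))\bigr)w(x)$.
\end{condL}
Reversing the inequality in~\ref{l1} defines a \emph{local upper-bound certificate} for $\rho$.
\end{definition}

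The function $Ph$ is finite, since $P|h|\le Pw\le w+w(z)$.
By~\ref{l4}, the kernel $\taboo$ acts on functions that are defined only on $\Inv$.
The problem is to show that a certificate implies the corresponding bound on every chain, and that under Assumption~\ref{ass:model} every correct bound has a certificate.

\section{The Decay Estimate}
\label{sec:decay}

This section extracts from~\ref{l4} to~\ref{l7} the one consequence that soundness requires.

\begin{lemma}[Decay]
\label{lem:decay}
Every local certificate satisfies $(\taboo^{\,n}w)(z)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We work on $\Inv$, as~\ref{l4} allows.
Fix $r>0$ and set
\begin{equation*}
  \lambda=\tfrac12\varepsilon(r),\qquad
  \gamma=1-\lambda^{\nu(r)},\qquad
  q=(1-\lambda^{U})\,w.
\end{equation*}
Then $0\le\gamma<1$.
Moreover $w\le2q$, because $\lambda\le\frac12$ and $U\ge1$.

Let $V(x)\le r$ and put $u=U(x)$.
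Then $1\le u\le\nu(r)$ by~\ref{l6}, and $\varepsilon(V(x))\ge2\lambda$.
Considering the cases $U(y)\le u-1$ and $U(y)\ge u$, we see that
\begin{equation*}
  q(y)\le(1-\lambda^{u-1})\,w(y)+\lambda^{u-1}w(y)\ind_{\{U(y)\ge u\}}.
\end{equation*}
We apply $\taboo$ at $x$, with~\ref{l2} for the first term and~\ref{l7} for the second:
\begin{align}
  (\taboo q)(x)&\le\bigl(1-\lambda^{u-1}+\lambda^{u-1}(1-2\lambda)\bigr)w(x)\notag\\
  &=(1-2\lambda^{u})\,w(x)\notag\\
  &\le(1-\lambda^{u})^2\,w(x)\le\gamma\,q(x).
\label{eq:contract}
\end{align}

We now show by induction that, on $\Inv$,
\begin{equation}
\label{eq:decay}
  \taboo^{\,n}w\le\frac{wV}{r}+2\gamma^{n}q,\qquad n\in\N.
\end{equation}
For $n=0$ this follows from $w\le2q$.
Assume it for $n$.
At a state with $V>r$, condition~\ref{l2} gives $\taboo^{\,n+1}w\le w\le wV/r$.
At a state with $V\le r$, we apply $\taboo$ to~\eqref{eq:decay} and use~\ref{l5} and~\eqref{eq:contract}.
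In both cases~\eqref{eq:decay} holds for $n+1$.

Hence $\limsup_n(\taboo^{\,n}w)(z)\le w(z)V(z)/r$, and $r$ can be taken arbitrarily large.
\end{proof}

\section{The Moment Certificate}
\label{sec:canonical}

In this section Assumption~\ref{ass:model} holds and $z$ is any state.
We build one certificate that serves for both bounds.
Let
\begin{equation*}
  g=1+|c-\rho^*|,\qquad C=\sum_{t<\tau_z}g(X_t)\ \ge1.
\end{equation*}
By~\eqref{eq:cycle}, $\E_z[C]<\infty$.
By dominated convergence we can therefore choose integers $1\le b_0<b_1<\cdots$ such that
\begin{equation}
\label{eq:levels}
  \E_z\bigl[(2C-b_k)^+\bigr]\le2^{-k},\qquad k\in\N.
\end{equation}

\begin{definition}[Moment functions]
\label{def:moment}
With the increasing function $\phi(s)=s+\sum_{k\ge0}(2s-b_k)^+$ on $[0,\infty]$, we set
\begin{gather*}
  w(x)=\E_x[C],\qquad W(x)=\E_x[\phi(C)],\\
  h(x)=\E_x\Bigl[\sum_{t<\tau_z}\bigl(c(X_t)-\rho^*\bigr)\Bigr].
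\end{gather*}
\end{definition}

\begin{lemma}[Moment certificate]
\label{lem:moment}
Under Assumption~\ref{ass:model}, the functions $w$, $W$ and $h$ are well defined and finite, and $\rho^*+h=c+Ph$.
Conditions~\ref{l2} to~\ref{l7} hold with
\begin{equation*}
  \Inv=S,\quad V=\frac{W}{w},\quad U=1,\quad \nu=1,\quad
  \varepsilon(r)=\frac{1}{b_{\lfloor r\rfloor}}.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{First step.}
We have $C=g(X_0)+\ind_{\{X_1\ne z\}}C'$, where $C'$ is the total $C$ of the shifted trajectory $(X_{t+1})_{t\in\N}$.
Since $\phi$ is nonnegative and increasing, $\phi(C)\ge\ind_{\{X_1\ne z\}}\phi(C')$.
The Markov property gives, with values in $[0,\infty]$,
\begin{equation}
\label{eq:firststep}
  w=g+\taboo w,\qquad W\ge\taboo W.
\end{equation}
By~\eqref{eq:levels}, $W(z)\le\E_z[C]+2<\infty$.
If $W(x)<\infty$ and $p(y\mid x)>0$, then $W(y)<\infty$, either because $y=z$ or by~\eqref{eq:firststep}.
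Irreducibility now gives $1\le w\le W<\infty$ on $S$.
Thus $V$ is positive and finite, and~\eqref{eq:firststep} gives~\ref{l2} and~\ref{l5}.
Conditions~\ref{l4} and~\ref{l6} are immediate.

\emph{Bias.}
The sum that defines $h$ is dominated by $C$.
Hence $h$ is well defined and~\ref{l3} holds.
The same first-step decomposition gives $h=c-\rho^*+\taboo h$.
By~\eqref{eq:cycle}, $h(z)=0$, and so $\taboo h=Ph$.

\emph{Progress.}
Fix $x$, put $m=\lfloor V(x)\rfloor$, and suppose that $w(x)\ge b_m$.
Then, for $k=0,\dots,m$,
\begin{equation*}
  \E_x\bigl[(2C-b_k)^+\bigr]\ge2w(x)-b_k\ge w(x).
\end{equation*}
Summing over these $k$ gives $W(x)\ge(m+1)w(x)$, which contradicts $V(x)<m+1$.
Hence $w(x)<b_m$, that is, $\varepsilon(V(x))\,w(x)<1$.
Since $g\ge1$, \eqref{eq:firststep} yields
\begin{equation*}
  (\taboo w)(x)\le w(x)-1\le\bigl(1-\varepsilon(V(x))\bigr)w(x).
\end{equation*}
This is~\ref{l7}.
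The function $\varepsilon$ is nonincreasing with values in $(0,1]$ by the choice of the $b_k$.
\end{proof}

If $\E_z[C^2]<\infty$, one can use $\phi(s)=s^2$ instead.
Then $V\ge w$ by Jensen's inequality, and~\ref{l7} holds with $\varepsilon(r)=1/\max\{1,r\}$.
The levels $b_k$ serve only to avoid this second-moment hypothesis.

\begin{example}[Moment certificate for a queue]
Consider the queue of~\cite[Ex.~1]{KMSS26} on $\N$ that moves from $x$ to $x+1$ with probability $\frac13$ and to $(x-1)^+$ with probability $\frac23$.
Let $c=\ind_{\{0\}}$ and $z=0$.
Then $\rho^*=\frac12$ and $C=\frac32\tau_0$.
The choice $\phi(s)=s^2$ gives $h(0)=0$, $w(0)=3$, $V(0)=\frac{21}{2}$ and, for $x\ge1$,
\begin{equation*}
  h(x)=-\tfrac32x,\qquad w(x)=\tfrac92x,\qquad V(x)=\tfrac92x+12.
\end{equation*}
The conditions can be read off from $|h|\le w\le V$ and the identities $c+Ph=h+\frac12$, $\taboo w=w-\frac32$ and $\taboo(wV)=wV-3w+\frac94$, which hold at every state.
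\end{example}

\section{The Local Rule}
\label{sec:local}

We can now prove~\cite[Thm.~5]{KMSS26}.

\begin{theorem}[Soundness and completeness]
\label{thm:local}
Consider a Markov chain on a countable set $S$, a cost $c:S\to\R$ and a scalar $\rho\in\R$.
\begin{romanlist}
\item A local lower-bound certificate for $\rho$ implies $J\ge\rho$ on $S$, and a local upper-bound certificate for $\rho$ implies $\Jbar\le\rho$ on $S$.
In either case the expectations in Definition~\ref{def:avg} exist.
\item Under Assumption~\ref{ass:model}, $J=\Jbar=\pi(c)$ on $S$.
Moreover, $\rho$ has a local lower-bound certificate exactly when $\rho\le\pi(c)$, and a local upper-bound certificate exactly when $\rho\ge\pi(c)$.
\end{romanlist}
\end{theorem}

\begin{proof}
\emph{Soundness.}
Replacing $(c,\rho,h)$ by $(-c,-\rho,-h)$ exchanges the two kinds of certificate, so we treat lower bounds only.
Every $f:S\to[0,\infty)$ satisfies $Pf\le\taboo f+f(z)$, and $P$ preserves constants.
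Using this with $f=\taboo^{\,N}w$ in the step from $N$ to $N+1$, we obtain by induction
\begin{equation}
\label{eq:growth}
  P^Nw\le\taboo^{\,N}w+\sum_{n<N}(\taboo^{\,n}w)(z),\qquad N\in\N.
\end{equation}
By~\ref{l2}, the first term is at most $w$ and the sum is finite.
By Lemma~\ref{lem:decay}, the sum is $o(N)$.
Hence, by~\ref{l3}, $(P^N|h|)(x)$ is finite and $o(N)$ for every $x\in S$.

By~\ref{l1}, $c(X_t)$ is at least $\rho+h(X_t)-(Ph)(X_t)$, which we have just shown to be integrable.
Therefore $A_N(x)$ exists in $(-\infty,\infty]$, and
\begin{align*}
  A_N(x)&\ge\sum_{t<N}\bigl(\rho+(P^th)(x)-(P^{t+1}h)(x)\bigr)\\
  &=N\rho+h(x)-(P^Nh)(x)=N\rho+o(N).
\end{align*}
This proves $J(x)\ge\rho$.

\emph{Completeness.}
Lemma~\ref{lem:moment} provides a lower-bound certificate for every $\rho\le\rho^*$ and an upper-bound certificate for every $\rho\ge\rho^*$.
Part (i), applied to both at $\rho=\rho^*$, gives $\rho^*\le J\le\Jbar\le\rho^*$.
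By part (i) again, any lower-bound certificate has $\rho\le J=\rho^*$, and any upper-bound certificate has $\rho\ge\Jbar=\rho^*$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Inequality~\eqref{eq:growth} is the last-exit bound~\cite[Eq.~(8)]{KMSS26}, and the telescoping sum and the functions $h$ and $w$ are common to both proofs.
Lemma~\ref{lem:decay} takes the place of the transformed chain, its survival identity~\cite[Prop.~1]{KMSS26} and the soundness half of the martingale rule~\cite[Thm.~4]{KMSS26}.
The moment $W$ takes the place of the completeness half of that rule.
The finiteness of first-passage totals~\cite[Lem.~1]{KMSS26} is read off from~\eqref{eq:firststep}.
The convergence of the averages~\cite[Lem.~2]{KMSS26} is an input there and a conclusion here.
\end{remark}

\begin{remark}[The variant can be dropped]
Under Assumption~\ref{ass:model}, Lemma~\ref{lem:moment} shows that the rule stays complete, for every reference state, if $\Inv=S$ and $U=\nu=1$ are imposed.
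What remains is~\ref{l1} together with
\begin{equation*}
  |h|\le w,\quad \taboo(wV)\le wV,\quad \taboo w\le\bigl(1-\varepsilon(V)\bigr)w.
\end{equation*}
This reduction is not stated in~\cite{KMSS26}, although it can also be derived from the finite sublevel sets constructed there.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave a direct proof that the local rule of~\cite{KMSS26} is sound on all countable Markov chains, and complete on irreducible positive recurrent chains with a cost that is integrable under the stationary distribution.
Soundness rests on the pointwise estimate~\eqref{eq:decay}.
Completeness rests on the observation that a convex moment of the total $C$, divided by its mean, can serve as the supermartingale.
Since the construction does not enumerate the states, it may be a useful starting point for chains on general state spaces, which we have not treated.

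\end{document}
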